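\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks
\title{Hidden Energy in Constant-Step SGD:\\ A Sharp $8/3$ Moment Threshold at Analytic Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

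\begin{abstract}
At a nondegenerate minimum, finite noise variance keeps rare excursions out of the leading expected loss of constant-step stochastic gradient descent.
We ask what is needed at an arbitrary minimum of a real-analytic loss, and find a critical tail index of $8/3$.
For step size $a$ and noise tails $O(r^{-p})$, the stationary probability of a loss gap above $h$ is at most $a^{p-1}(h^{-1-p/4}+h^{-p/2})$, up to logarithms.
The bound needs no convexity, allows singular sets of minimizers, and has exponents that do not depend on the landscape.
For $p\ge8/3$, gaps above $a$ times a power of $\log(1/a)$ therefore contribute $o(a)$ to the mean.
For each $2<p<8/3$, we construct a polynomial minimum with additive Student noise at which a fixed fraction of the expected loss comes from polynomially larger gaps of vanishing probability.
There the diffusion approximation gives the wrong leading constant, although the noise has identity covariance.
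The proof combines a four-point inequality for nonnegative functions with potentials built from Lipschitz stratifications.
\end{abstract}

\section{Introduction}\label{sec:intro}
The loss of stochastic gradient descent (SGD) with a fixed step $a$ settles at a noise floor.
This floor is usually predicted by keeping the covariance of the gradient noise and discarding the rest of its law.
The prediction is unreliable if rare excursions carry part of the expected loss.
Li and Wu \cite{LW} exclude such hidden energy at hyperbolic equilibria, using only second moments.
Minima of overparametrized models are degenerate, however, and often singular.
How many noise moments exclude hidden energy there?

Two things change at a degenerate minimum.
First, no linearization describes the return to the minimum.
The usual substitute is the \L ojasiewicz inequality $|\nabla F|\ge cF^{\vartheta}$.
It bounds the mean gap by $O(a^{1/(2\vartheta)})$, which cannot resolve the scale $a$ when $\vartheta>1/2$.
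Second, two long valleys of different heights can run side by side.
A short jump into the upper valley is then followed by a long descent, whose cost is unrelated to the squared length of the jump.

We consider the recursion
\begin{equation}\label{eq:rec}
X_{n+1}=X_n-a\nabla F(X_n)+a\,\xi(X_n,\zeta_{n+1}),\qquad X_n\in\R^d,
\end{equation}
near a compact set of local minimizers of an analytic loss, normalized so that $F=0$ there.
If the centered noise has tails $O(r^{-p})$ with $p>2$, we prove that in stationarity, up to logarithms,
\begin{equation}\label{eq:intro}
\Pp\{F(X)>h\}\lesssim \frac{a^{p-1}}{h^{p/2}}+\frac{a^{p-1}}{h^{1+p/4}}.
\end{equation}
The first term is the one-jump tail of a quadratic loss.
The second term comes from degeneracy and has a simple interpretation.
A valley at height $h$ can lie at distance $h^{1/4}$.
Jumps of that length occur at rate $a^{p-1}h^{-p/4}$ in the time variable $na$, and the descent can last almost $1/h$.
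At $h\approx a$, these excursions contribute about $a^{3p/4-1}$ to the mean.
This is comparable with $a$ exactly at $p=8/3$.

\paragraph{Contributions.}
\textbf{A tail bound for all analytic minima.}
Theorem~\ref{thm:tail} proves \eqref{eq:intro} at a finite horizon and for every invariant law.
\textbf{Hidden energy at finite variance.}
Theorem~\ref{thm:example} gives polynomial minima at which the scaled loss is not uniformly integrable and its mean exceeds the diffusion prediction.
\textbf{Sharpness.}
Theorem~\ref{thm:critical} identifies $8/3$ as the critical index, and Corollary~\ref{cor:exponent} identifies the worst-case exponent of the tail energy.

\paragraph{Relation to existing theory.}
The question, and the use of stationary energy balances to answer it, come from \cite{LW}.
Non-Gaussian scaling at flat minima is studied in \cite{CMM,Wang,ZMM}, under convexity-type conditions that exclude parallel valleys.
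Motion along a manifold of minimizers is described in \cite{LWA}, and Langevin motion along a singular analytic zero set in \cite{Lar}.
Rates under \L ojasiewicz conditions deteriorate with the exponent \cite{FDD,FEHK}.
Nagaev-type inequalities for SGD are known for linear models \cite{LZW} and for gradient stationarity in nonconvex problems \cite{Wu}.
Table~\ref{tab:position} summarizes the closest comparisons.

\begin{table}[t]
\centering\small
\caption{Results on the size of SGD fluctuations.}\label{tab:position}
\begin{tabular}{p{0.16\linewidth}p{0.34\linewidth}p{0.40\linewidth}}
\toprule
Work & Setting & Conclusion\\
\midrule
\cite{LW} & Hyperbolic roots; finite variance & Uniform integrability; Gaussian mixtures in $W_2$\\
\cite{ZMM} & Flat minima; convexity-type conditions & Stationary scaling limits\\
\cite{FDD,FEHK} & \L ojasiewicz inequality & Mean rates depending on its exponent\\
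\cite{LZW} & Linear model; polynomial moments & Nagaev-type concentration\\
This paper & Any compact analytic minimum; tail index $p$ & Landscape-independent tail exponents; critical index $8/3$\\
\bottomrule
\end{tabular}
\end{table}

Several tools are borrowed.
Lipschitz stratifications \cite{Mos,Par94} were brought to subgradient methods by Lai and Song \cite{LS} and by Chzhen and Schechtman \cite{CS}, who follow iterates from stratum to stratum.
We use them to build test functions defined on the whole space.
The Moreau envelope serves as a stochastic Lyapunov function in \cite{DD}.
The special role of four derivatives for nonnegative functions goes back to Fefferman and Phong \cite{FP}.
Our passage from time averages to a last iterate uses shrinking windows, as in \cite{SZ,JNN}.
The example resembles a Brownian ratchet \cite{Rei}.

\section{Model and assumptions}\label{sec:model}
In \eqref{eq:rec}, the $\zeta_n$ are i.i.d., the map $\xi$ is measurable and $F$ is differentiable.
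We write $|\cdot|$ for the Euclidean norm and $L=\log(1/a)$.
Positive constants $c,K$ may change from line to line.
They depend on the model but not on $a$, the loss level or the invariant law.
Both hypotheses below are local.

\begin{assumption}[Analytic minimum and tail index $p$]\label{ass}
There is a finite union $B$ of closed balls with the following properties.
\begin{enumerate}
\item $F$ is real analytic and nonnegative near $B$.
The set $Z=\{x\in B:F(x)=0\}$ is nonempty and lies in the interior of $B$.
\item For some $p>2$, all $x\in B$ and all $r>0$,
\[
\E\xi(x,\zeta_1)=0,\qquad \Pp\{|\xi(x,\zeta_1)|>r\}\le Kr^{-p}.
\]
\end{enumerate}
\end{assumption}

After subtracting a constant, the first condition covers any compact component of an analytic level set that consists of local minimizers.
The second follows from a bounded $p$th moment and also holds for Student $t_p$ noise.
The noise may be atomic, degenerate or discontinuous in $x$.

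Let $\Ncal_h=\{x\in B:F(x)\le h\}$ and $\Ncal=\Ncal_{h_0}$, where $h_0\in(0,1)$ is a sufficiently small constant.
Let $\mathcal I_a$ be the set of invariant probabilities $\pi$ with $\pi(\Ncal)>0$.
The \emph{tail energy} is
\[
T_\pi(h)=\E_\pi\bigl[F(X)\one\{F(X)>h\}\mid X\in\Ncal\bigr].
\]
We say that a model \emph{hides energy} if, for some $\eta\in(0,1)$,
\begin{equation}\label{eq:hide}
\limsup_{a\downarrow0}\ \sup_{\pi\in\mathcal I_a}a^{-1}T_\pi(a^\eta)>0.
\end{equation}
In that case, gaps polynomially larger than $a$ contribute at least order $a$ to the mean.

\section{Loss tails and the critical index}\label{sec:main}
The basic estimate holds from any starting point near the minimum.
Its stationary form therefore needs no lower bound on the weight $\pi(\Ncal)$.

\begin{theorem}[Loss tails at analytic minima]\label{thm:tail}
Under Assumption~\ref{ass}, there is $K$ such that the following holds for small $a$ and $aL^K\le h\le h_0$.
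For some deterministic $n\le L^K/(ah)$,
\begin{equation}\label{eq:tail}
\sup_{x\in\Ncal}\Pp_x\{X_n\notin\Ncal_h\}\le L^Ka^{p-1}\bigl(h^{-1-p/4}+h^{-p/2}\bigr).
\end{equation}
For every $\pi\in\mathcal I_a$, the right side also bounds $\pi(F>h\mid\Ncal)$, and
\begin{equation}\label{eq:energy}
T_\pi(h)\le L^Ka^{p-1}\bigl(h^{-p/4}+h^{1-p/2}\bigr).
\end{equation}
\end{theorem}

\paragraph{From geometry to tails.}
The main task is to show that jumps well below $h^{1/4}$ cannot add up to a lasting rise of order $h$.
Such jumps do raise $F$ briefly, by as much as $\sqrt h$.
We therefore follow the Moreau envelope of $F$ with a parameter of order $h^{-1/2}$.
Nonnegativity and four derivatives make this envelope decrease along the gradient flow (Lemma~\ref{lem:four}).
A Lipschitz gradient alone would allow only a bounded parameter, and the argument would stop at $p=4$.

The envelope controls short time intervals.
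For long ones, we divide a fine net of $B$ into polylogarithmically many classes.
The displacement between two points of one class extends to a nearly constant gradient field.
Along this field, $F$ changes at nearly the same rate on the entire level set (Proposition~\ref{prop:pairs}).
Its potential rules out an ascent from one point to the other, unless the loss strays far in between.
A Cantor-type selection of times finds such a forbidden ascent inside every substantial rise.

The condition $1+p/4\le p-1$ is equivalent to $p\ge8/3$, and it cannot be improved.

\begin{theorem}[Critical tail index]\label{thm:critical}
Some model satisfying Assumption~\ref{ass} with index $p$ hides energy if and only if $p<8/3$. More precisely:
\begin{enumerate}
\item If $p\ge8/3$, then for every model and every $q>0$ there is $K$ such that, uniformly over $\pi\in\mathcal I_a$,
\begin{equation}\label{eq:moments}
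T_\pi(aL^K)=o(a),\qquad \E_\pi[F(X)^q\mid X\in\Ncal]\le L^Ka^{\min\{q,\,p-1\}}.
\end{equation}
\item If $2<p<8/3$, there are $\eta\in(0,1)$ and a model with additive $t_p$ noise such that, for small $a$, invariant laws exist and all satisfy
\[
\E_\pi F(X)\le Ka,\qquad T_\pi(a^\eta)\ge ca.
\]
In this model the moment bound in \eqref{eq:moments} fails for every $1<q\le p-1$.
\end{enumerate}
\end{theorem}
For example, the $t_3$ noise studied in \cite{LW} hides energy at no analytic minimum, whereas $t_{5/2}$ noise does at some.

\section{Hidden energy and diffusion predictions}\label{sec:example}
Fix an integer $l\ge2$ and an even integer $m>4l$.
Write $x=(s,t,z)\in\R\times\R^{l+2}\times\R$ and $S=(s,t)$, and put
\begin{equation}\label{eq:poly}
Q=z^2\bigl(3z^2-20zs^l+36s^{2l}+36|t|^{2l}\bigr),\qquad G=|S|^m,\qquad V=\tfrac12(|S|^2+lz^2).
\end{equation}
The loss is $Q+G$ near the origin.
To make it quadratic at infinity, take a smooth nondecreasing $\chi_0$ with $\chi_0=0$ on $(-\infty,1]$ and $\chi_0=1$ on $[2,\infty)$.
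Choose $A$ with $AV\ge Q+G$ on $\{1\le V\le2\}$, and set
\begin{equation}\label{eq:F}
F=(1-\chi_0(V))(Q+G)+\chi_0(V)AV.
\end{equation}
The noise is additive, with independent $t_p$ coordinates scaled to variance one.
The origin is the only critical point.
All standing assumptions of \cite{LW} hold except for its hyperbolicity.

The diffusion approximation $dX=-\nabla F(X)\,dt+\sqrt a\,dW$ has the invariant law $\rho_a\propto e^{-2F/a}$.
The next theorem compares SGD with this law.

\begin{theorem}[Hidden energy at a polynomial minimum]\label{thm:example}
Let $p>2$ and $4l/m<\eta<1$.
For small $a$, the model \eqref{eq:F} has invariant laws, and all of them satisfy
\begin{equation}\label{eq:lower}
\E_\pi F\le Ka,\qquad T_\pi(a^\eta)\ge c\min\bigl\{a,\ a^{p-1-(lp-2)/m}\bigr\}.
\end{equation}
If $p-2\le(lp-2)/m$, then $F(X)/a$ is not uniformly integrable as $a\downarrow0$, and
\begin{equation}\label{eq:mismatch}
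\liminf_{a\downarrow0}\ \inf_{\pi\in\mathcal I_a}\frac{\E_\pi F}a\ >\ \frac14+\frac3{2m}\ =\ \lim_{a\downarrow0}\frac{\E_{\rho_a}F}a.
\end{equation}
\end{theorem}
Taking $l=2$ and $m=10$ gives a polynomial in six variables that works for all $2<p\le9/4$.

The lower valley of this loss is $\{z=0\}$.
An upper valley lies near $z=3s^l$, but only over a cone around the $s$-axis.
Informally, the iterate diffuses outward in the lower valley, enters the cone, jumps up and slides back toward the origin.
The jumps carry a vanishing share of the noise variance.
Each one nevertheless turns a long diffusive displacement into loss.

\section{Noise tails and worst-case exponents}\label{sec:exponent}
Varying $l$ and $m$ places the upper valley at any prescribed polynomial height.
Together with the quadratic loss, this matches both terms of \eqref{eq:energy}.

\begin{corollary}[Sharp exponents]\label{cor:exponent}
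For $p>2$ and $0<\eta<1$, let
\[
\gamma(p,\eta)=p-1-\eta\max\{p/4,\ p/2-1\}.
\]
Every model of index $p$ satisfies $\sup_{\pi\in\mathcal I_a}T_\pi(a^\eta)\le a^{\gamma(p,\eta)-o(1)}$.
For every $\gamma'>\gamma(p,\eta)$, some model with additive $t_p$ noise satisfies $T_\pi(a^\eta)\ge ca^{\max\{1,\gamma'\}}$ for small $a$ and all its invariant laws.
\end{corollary}
Thus $\gamma(p,\eta)$ is the exact worst-case exponent whenever it is at least one.
This includes every $\eta$ when $p\ge8/3$.
For $p\ge4$, no analytic minimum has a worse exponent than a quadratic one.
For $8/3\le p<4$, degeneracy can thicken the tail but cannot hide energy.

\section{Discussion}\label{sec:discussion}
The sufficiency of finite variance in \cite{LW} depends on the geometry of the minimum.
At a singular minimum, noise in the Gaussian domain of attraction can change the leading expected loss.
A tail index of $8/3$ is exactly what prevents polynomially large gaps from doing so at every analytic minimum.

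The positive result has three limits.
It leaves open the window between $a$ and $aL^K$, so it does not assert uniform integrability of $F/a$ or identify the limiting mean.
It uses nonnegativity and therefore does not cover degenerate saddles.
Its constants, including the power of the logarithm, are not explicit.

\begin{thebibliography}{99}\small
\bibitem{CMM} Z.~Chen, S.~Mou and S.~T.~Maguluri. Stationary behavior of constant stepsize SGD type algorithms: an asymptotic characterization. \emph{Proc. ACM Meas. Anal. Comput. Syst.} 6(1), 2022.
\bibitem{CS} E.~Chzhen and S.~Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.
\bibitem{DD} D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.} 29, 2019.
\bibitem{DM} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84, 1996.
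\bibitem{FEHK} I.~Fatkhullin, J.~Etesami, N.~He and N.~Kiyavash. Sharp analysis of stochastic optimization under global Kurdyka--\L ojasiewicz inequality. \emph{NeurIPS}, 2022.
\bibitem{FP} C.~Fefferman and D.~H.~Phong. On positivity of pseudo-differential operators. \emph{Proc. Natl. Acad. Sci. USA} 75, 1978.
\bibitem{FS} C.~Fefferman and P.~Shvartsman. Sharp finiteness principles for Lipschitz selections. \emph{Geom. Funct. Anal.} 28, 2018.
\bibitem{FDD} X.~Fontaine, V.~De Bortoli and A.~Durmus. Convergence rates and approximation results for SGD and its continuous-time counterpart. \emph{COLT}, 2021.
\bibitem{Fre} D.~Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3, 1975.
\bibitem{Gla} G.~Glaeser. \'Etude de quelques alg\`ebres tayloriennes. \emph{J. Analyse Math.} 6, 1958.
\bibitem{HY} I.~Halupczok and Y.~Yin. Lipschitz stratifications in power-bounded o-minimal fields. \emph{J. Eur. Math. Soc.} 20, 2018.
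\bibitem{JNN} P.~Jain, D.~Nagaraj and P.~Netrapalli. Making the last iterate of SGD information theoretically optimal. \emph{COLT}, 2019.
\bibitem{KP} K.~Kurdyka and A.~Parusi\'nski. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. \emph{Adv. Stud. Pure Math.} 43, 2006.
\bibitem{LS} L.~Lai and M.~Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868, 2025.
\bibitem{Lar} M.~Larsson. Langevin dynamics along the zero set of real-analytic potentials. arXiv:2608.09840, 2026.
\bibitem{LW} X.~Li and W.~B.~Wu. Moment-accurate Gaussian mixtures for constant-step stochastic approximation. arXiv:2610.05595, 2026.
\bibitem{LWA} Z.~Li, T.~Wang and S.~Arora. What happens after SGD reaches zero loss? A mathematical framework. \emph{ICLR}, 2022.
\bibitem{LR} J.-M.~Lion and J.-P.~Rolin. Th\'eor\`eme de pr\'eparation pour les fonctions logarithmico-exponentielles. \emph{Ann. Inst. Fourier} 47, 1997.
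\bibitem{LZW} Z.~Lou, W.~Zhu and W.~B.~Wu. Beyond sub-Gaussian noises: sharp concentration analysis for stochastic gradient descent. \emph{J. Mach. Learn. Res.} 23, 2022.
\bibitem{Mos} T.~Mostowski. Lipschitz equisingularity. \emph{Dissertationes Math.} 243, 1985.
\bibitem{NV} N.~Nguyen and G.~Valette. Lipschitz stratifications in o-minimal structures. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 49, 2016.
\bibitem{Par88} A.~Parusi\'nski. Lipschitz properties of semi-analytic sets. \emph{Ann. Inst. Fourier} 38, 1988.
\bibitem{Par94} A.~Parusi\'nski. Lipschitz stratification of subanalytic sets. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 27, 1994.
\bibitem{Rei} P.~Reimann. Brownian motors: noisy transport far from equilibrium. \emph{Phys. Rep.} 361, 2002.
\bibitem{SZ} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. \emph{ICML}, 2013.
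\bibitem{W.} H.~Whitney. Analytic extensions of differentiable functions defined in closed sets. \emph{Trans. Amer. Math. Soc.} 36, 1934.
\bibitem{Wang} Z.~Wang, Y.~Wang, I.~Narang, F.~Wang, Y.~Wang and S.~T.~Maguluri. Constant-stepsize stochastic approximation: finite-time convergence, Gaussian approximation, and tail bounds. arXiv:2602.13960, 2026.
\bibitem{Wu} W.~B.~Wu. Ordinary nonconvex SGD under distance-dependent moments: finite-horizon stationarity and Nagaev bounds. arXiv:2609.30499, 2026.
\bibitem{ZMM} J.~Zhang, C.~Mao and D.~Mukherjee. Scaling limits of constant-stepsize SGD at flat minima. arXiv:2607.16384, 2026.
\end{thebibliography}

\appendix
\section*{Guide to the appendices}
The first two appendices are deterministic. The next two prove the upper bound, and the last two prove sharpness.
\begin{center}\small
\begin{tabular}{ll}
\toprule
Mathematical question & Location\\
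\midrule
Gradient fields that move a level set & Appendix~\ref{app:potentials}\\
Polylogarithmically many classes of points & Appendix~\ref{app:classes}\\
The four-point inequality and noise estimates & Appendix~\ref{app:envelope}\\
Descent of the envelope and loss tails & Appendix~\ref{app:tail}\\
Hidden energy in the polynomial model & Appendix~\ref{app:example}\\
The critical index and sharp exponents & Appendix~\ref{app:critical}\\
\bottomrule
\end{tabular}
\end{center}

\section{Gradient fields that move a level set}\label{app:potentials}
\emph{Definable} means globally subanalytic; in particular $F|_B$ is definable.
\emph{Generic} means outside a definable set of lower dimension.
We use cell decomposition, generic smoothness, definable choice, the fiber dimension formula and one-variable Puiseux expansions \cite{DM}.
We also use five published theorems.

\begin{description}
\item[(P) Preparation \cite{Par94,LR}.]
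Given finitely many definable functions $g_i(x,t)$ on $\R^n\times\R$, there is a finite partition into definable cells such that on each open cell
\[
g_i=A_i(x)\,|t-\theta(x)|^{\alpha_i}\,U_i(\psi(x,t)).
\]
The center $\theta$ is common to all $i$, and $t\ne\theta(x)$ on the cell.
The map $\psi$ is bounded, with components $b_j(x)|t-\theta(x)|^{\beta_j}$.
The functions $A_i,b_j,\theta$ are definable and the exponents are rational.
Each $U_i$ is analytic and nonzero near the closure of the image of $\psi$.

\item[(Q) Quasiconvex decomposition \cite{KP}.]
The members of a definable family of subsets of $\R^n$ split into a bounded number of \emph{quasiconvex} pieces.
Any two points $z,z'$ of a piece are joined within it by a path of length at most $K(n)|z-z'|$.

\item[(S) Uniform Lipschitz stratification.]
The members $Y$ of a definable family of compact subsets of $\R^n$ admit a definable family of closed filtrations $\varnothing=Y^{-1}\subset Y^0\subset\dots\subset Y^n=Y$ with the following properties.
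Each $Y^j\setminus Y^{j-1}$ is empty or a $j$-dimensional $C^1$ submanifold.
Call a vector field \emph{tangent} if it is tangent to these submanifolds.
If $Y^0\ne\varnothing$ and $W$ is closed with $Y^{j-1}\subset W\subset Y^j$, every $1$-Lipschitz tangent field on $W$ extends to a $K$-Lipschitz tangent field on $Y$.
The constant is uniform in the family.
Indeed, \cite[Theorem~1.3.5]{HY} gives Mostowski's inequalities with uniform constants, and \cite[Proposition~1.5]{Par88} derives the extension property from them; see also \cite{NV}.

\item[(F) Lipschitz selection \cite{FS}.]
Assign a nonempty compact convex set $\mathcal K(z)\subset\R^d$ to each point of a metric space.
If every subset of at most $2^d$ points has a $1$-Lipschitz selection, the whole space has a $K(d)$-Lipschitz selection.

\item[(W) Whitney extension \cite{W.,Gla}.]
Let $\nu$ be a $1$-Lipschitz vector field on $E\subset\R^n$ with $|\ip{\nu(z)}{z'-z}|\le|z-z'|^2$ on $E$.
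Then some $U\in C^{1,1}(\R^n)$ has $\nabla U=\nu$ on $E$ and $\Lip(\nabla U)\le K(n)$.
\end{description}

We first move finitely many points at once, with control of relative changes.

\begin{lemma}[Lifting velocities]\label{lem:lift}
Given finitely many definable functions $g_i$ on $\R^d\times\R^k$, there are finitely many positive definable functions $f_j$ on $\R^d$ with the following property.
Put $\norm v_x=\max_j|\ip{\nabla\log f_j(x)}v|$.
For generic $(x,z)$ and every $v\in\R^d$, some $w\in\R^k$ satisfies
\[
|Dg_i(x,z)(v,w)|\le K\norm v_x\,|g_i(x,z)|\qquad\text{for all }i.
\]
\end{lemma}
\begin{proof}
Near a generic point, a definable function is $C^1$ and is either nowhere zero or identically zero.
For $k=0$, take $f_i=|g_i|$ where $g_i\ne0$, and $f_i=1$ elsewhere.

For the inductive step, apply (P) in the last variable $t$.
Apply the induction hypothesis to the functions $A_i,b_j$ of all open cells, extended by zero.
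This gives a velocity $v'$ for the remaining variables.
Give $t$ the velocity $D\theta\,v'$, so that $t-\theta$ has derivative zero.
Each component of $\psi$ then has derivative at most $K\norm v_x$ in absolute value.
The same holds for $\log|U_i(\psi)|$, and the product rule gives the claim.
\end{proof}

The next lemma replaces a Lipschitz field by a gradient, at the cost of a tangent field.

\begin{lemma}[Gradient correction]\label{lem:gradient}
In the setting of \textup{(S)}, suppose $Y^0\ne\varnothing$.
For every Lipschitz field $v$ on $\R^n$, there is $U\in C^{1,1}(\R^n)$ such that $\Lip(\nabla U)\le K\Lip(v)$ and $v-\nabla U$ is tangent on $Y$.
The constant is uniform in the family.
\end{lemma}
\begin{proof}
Let $P_z$ be the orthogonal projection onto the tangent space at $z$.
For $z\in Y^j\setminus Y^{j-1}$ and $j\ge1$, consider a field that vanishes on $Y^{j-1}$ and equals a unit tangent vector at $z$.
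Extending it by (S) shows that
\begin{equation}\label{eq:proj}
\norm{P_z-P_{z'}}=\norm{(I-P_{z'})P_z}\le\frac{K|z-z'|}{\dist(z,Y^{j-1})},\qquad z'\in Y^j\setminus Y^{j-1}.
\end{equation}
For $j=0$, all projections are zero.

Split the sets $Y^j\setminus Y^{j-1}$ by (Q), and list the pieces $C_1,C_2,\ldots$ in order of increasing $j$.
Let $W_i$ be the closure of $C_1\cup\dots\cup C_i$.
The piece $C_1$ is a point.
Subtracting a constant field, which is a gradient, makes $v$ vanish there.

Suppose that $v$ vanishes on $W_{i-1}$, and normalize it to be $1$-Lipschitz.
Put $\nu=0$ on $W_{i-1}$ and $\nu(z)=(I-P_z)v(z)$ on $C_i$.
Since $|v(z)|\le\dist(z,W_{i-1})$, inequality \eqref{eq:proj} shows that $\nu$ is $K$-Lipschitz on $W_{i-1}\cup C_i$.
We also have
\[
|\ip{\nu(z)}{z'-z}|\le K|z-z'|^2.
\]
This is immediate if either point lies in $W_{i-1}$.
Otherwise, join them by a short path $\gamma$ in $C_i$.
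Integrate $\ip{\nu(z)}{\gamma'}=\ip{\nu(z)}{(P_\gamma-P_z)\gamma'}$ and use \eqref{eq:proj}.

By (W), $\nu$ extends to a $K$-Lipschitz gradient $\nabla U_i$.
The field $v-\nabla U_i$ is tangent on $W_{i-1}\cup C_i$, and hence on $W_i$ by continuity.
Use (S) to extend its restriction to a tangent field $w_i$ on $Y$, and extend $w_i$ to a Lipschitz field on $\R^n$.
Then $v-\nabla U_i-w_i$ is $K$-Lipschitz and vanishes on $W_i$.
After a bounded number of steps, the remainder vanishes on $Y$.
\end{proof}

\begin{proposition}[Potential with a prescribed velocity]\label{prop:velocity}
There are an open definable set $P\subset B$, dense in $B$, and finitely many positive $C^1$ definable functions $f_j$ on $P$ with the following property.
For $x\in P$ and $v\in\R^d$, some $u\in C^{1,1}(\R^d)$ satisfies $\nabla u(x)=v$, $\Lip(\nabla u)\le K\norm v_x$, and
\begin{equation}\label{eq:velocity}
|\ip{\nabla u(z)}{\nabla F(z)}-\ip v{\nabla F(x)}|\le K\norm v_x\,|F(z)-F(x)|,\qquad z\in B.
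\end{equation}
\end{proposition}
\begin{proof}
Put $z_0=x$ and consider further points $z_1,\ldots,z_{2^d}\in B$.
Apply Lemma~\ref{lem:lift} to the coordinates of all $z_i-z_j$ and to the functions $F(z_i)-F(x)$.
For generic $x$ and a dense set of configurations, it gives velocities $w_i$, with $w_0=v$, such that
\begin{align*}
|w_i-w_j|&\le K\norm v_x|z_i-z_j|,\\
|\ip{w_i}{\nabla F(z_i)}-\ip v{\nabla F(x)}|&\le K\norm v_x|F(z_i)-F(x)|.
\end{align*}
For fixed $x$ and $v$ these velocities are bounded.
Taking limits gives the same conclusion for every configuration.

Let $\mathcal K(z_i)$ be the compact convex set defined by the second inequality and by the first with $j=0$.
By (F), there is a $K\norm v_x$-Lipschitz field $w$ on $B$ with $w(x)=v$ that satisfies \eqref{eq:velocity} in place of $\nabla u$.
Extend it to $\R^d$ with the same Lipschitz constant.

Now consider the definable family of compact sets
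\[
Y_x=\bigl(B\times\{F(x)\}\bigr)\ \cup\ \operatorname{graph}(F|_B)\ \cup\ \bigl(\{x\}\times[F(x),F(x)+1]\bigr).
\]
The top of the vertical segment lies in $Y_x^0$.
Lemma~\ref{lem:gradient} gives $U$ on $\R^{d+1}$ such that the field
\[
(e',e'')(z,t)=(w(z),0)-\nabla U(z,t)\in\R^d\times\R
\]
is tangent and $K\norm v_x$-Lipschitz.
Set $u(z)=U(z,F(x))$, so that $\nabla u=w-e'(\cdot,F(x))$.
On the open vertical segment, tangency forces $e'=0$.
By continuity, $\nabla u(x)=v$.

Suppose $F(z)\ne F(x)$.
Near $(z,F(x))$ the set $Y_x$ lies in the horizontal plane, so $e''=0$ at that point.
Near $(z,F(z))$ it lies in the graph, so $e''=\ip{e'}{\nabla F(z)}$ at that point.
The two points are $|F(z)-F(x)|$ apart, and $\nabla F$ is bounded on $B$. Hence
\[
|\ip{e'(z,F(x))}{\nabla F(z)}|\le K\norm v_x|F(z)-F(x)|.
\]
Any remaining $z$ is a limit of such points or has $\nabla F(z)=0$.
The inequality therefore holds on all of $B$, and \eqref{eq:velocity} follows.
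\end{proof}

\begin{corollary}[Level potentials]\label{cor:level}
There is $K_1$ such that, for every sufficiently small $y>0$, some $u_y\in C^{1,1}(\R^d)$ satisfies
\[
\sup_B|\nabla u_y|+\Lip(\nabla u_y)\le K_1,\qquad
\ip{\nabla u_y}{\nabla F}\ge y-K_1|F-y|\quad\text{on }B.
\]
\end{corollary}
\begin{proof}
The definable set $F(P)$ contains arbitrarily small positive numbers, and hence an interval $(0,y_0)$.
Choose a definable curve $x(y)\in P$ with $F(x(y))=y$, and put $v=yx'(y)$.
Puiseux expansions of $x(y)$ and $f_j(x(y))$ give $|v|+\norm v_{x(y)}\le K$ for small $y$.
Since $\ip v{\nabla F(x(y))}=y$, Proposition~\ref{prop:velocity} gives $u_y$.
\end{proof}

\section{Polylogarithmically many classes}\label{app:classes}
We pass from velocities to finite displacements. Fix $\theta=1/10$.

\begin{proposition}[Potentials for pairs]\label{prop:pairs}
There is $b_1\ge1$ with the following property.
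For small $a$, some $a$-dense set $\Omega\subset B$ of at most $Ka^{-d}$ points splits into at most $M=L^{b_1}$ classes.
For $x,x'$ in the same class, there is $u=u_{x,x'}\in C^{1,1}(\R^d)$ with
\begin{gather}
\Lip(\nabla u)\le\theta,\qquad |\nabla u(x)-(x'-x)|\le\theta(|x'-x|+a),\label{eq:pair1}\\
\bigl|\ip{\nabla u}{\nabla F}(z)-(F(x')-F(x))\bigr|\le\theta\bigl(|F(z)-F(x)|+|F(x')-F(x)|+a\bigr)\label{eq:pair2}
\end{gather}
for all $z\in B$.
\end{proposition}
\begin{proof}
List as $\varphi_1,\ldots,\varphi_k$ the coordinate functions, $F$, and the functions $f_j$ of Proposition~\ref{prop:velocity}.
We seek a velocity that reproduces every increment $\Delta_j=\varphi_j(x')-\varphi_j(x)$ with small relative error.

For a set $I$ of $d$ indices with $\det D\varphi_I\ne0$, write
\[
D\varphi_j=\sum_{i\in I}c_{Iji}\,D\varphi_i.
\]
After removing a set of lower dimension, $P$ is a finite disjoint union of open cells with the following properties.
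On each cell, $\det D\varphi_I$ vanishes identically or nowhere.
In the second case $\varphi_I$ is injective on the cell, and each $c_{Iji}$ has constant sign, possibly zero.
Injectivity can be arranged because a definable local diffeomorphism has uniformly finite fibers.

\emph{The net.}
The function
\[
a\mapsto\min_{x\in B}\ \max_{|x'-x|\le a/2}\dist(x',\R^d\setminus P)
\]
is positive and definable, so it is at least $a^K$ for small $a$.
We can therefore choose $\Omega$ at distance at least $a^K$ from $\R^d\setminus P$.
By the same polynomial boundedness, all $f_j$ and all nonzero $|c_{Iji}|$ lie between $a^K$ and $a^{-K}$ on $\Omega$, after enlarging $K$.

\emph{The classes.}
Fix a small constant $\theta'>0$.
Cut each cell into boxes according to the integer parts of $(\log f_j)/\theta'$ and $(\log|c_{Iji}|)/\theta'$, omitting zero coefficients.
At most $(KL/\theta')^K$ boxes meet $\Omega$.
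Each box is given by upper and lower bounds on fixed definable functions, so all boxes belong to one definable family.

Choose $0<\omega\le a$ with $\omega\le\theta'f_j$ on $\Omega$ for all $j$.
For a box and a pair $(I,j)$ with $\det D\varphi_I\ne0$, let $\gamma_i$ be the value of $|c_{Iji}|$ at a point of the box.
If this value is zero, take instead $\gamma_i>0$ so small that $\gamma_i|\Delta_i|\le\omega$ for all pairs in $\Omega$.
By (Q), the image of the box under $(\gamma_i\varphi_i)_{i\in I}$ splits into boundedly many quasiconvex pieces.
The classes are obtained by pulling back these partitions, taking their common refinement and intersecting with $\Omega$.

Let $x,x'$ lie in one class.
In the coordinates $(\gamma_i\varphi_i)_{i\in I}$, the function $\varphi_j-\sum_ic_{Iji}(x)\varphi_i$ has partial derivatives of size at most $K\theta'$ on the box.
Integration along a short path gives
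\begin{equation}\label{eq:chord}
\Bigl|\Delta_j-\sum_{i\in I}c_{Iji}(x)\Delta_i\Bigr|\le K\theta'\Bigl(\sum_{i\in I}|c_{Iji}(x)\Delta_i|+\omega\Bigr).
\end{equation}

\emph{The velocity.}
Put $\omega_i=|\Delta_i|+\omega$ and choose $I$ to maximize $|\det D\varphi_I(x)|/\prod_{i\in I}\omega_i$.
The maximum is positive because the coordinate functions are in the list.
Cramer's rule gives $|c_{Iji}(x)|\,\omega_i\le\omega_j$.
Define $v$ by $D\varphi_i(x)v=\Delta_i$ for $i\in I$.
Then \eqref{eq:chord} yields
\[
|D\varphi_j(x)v-\Delta_j|\le K\theta'\omega_j\qquad\text{for every }j.
\]
Each $f_j$ changes by a factor at most $e^{\theta'}$ in a box, so this implies $\norm v_x\le K\theta'$.
These constants do not depend on $\theta'$.
Proposition~\ref{prop:velocity} now gives \eqref{eq:pair1}--\eqref{eq:pair2} if $\theta'$ is small enough.
\end{proof}

\section{The four-point inequality and noise estimates}\label{app:envelope}
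For $\lambda>0$ and $x\in\R^d$, define
\[
\Phi_\lambda(x)=\min_{y\in B}\Bigl\{F(y)+\frac{|x-y|^2}{2\lambda}\Bigr\},
\]
and let $\hat x$ be a Borel choice of minimizer.
The envelope decreases in $\lambda$, and $\Phi_\lambda\le F$ on $B$.
Since $F\ge0$ on $B$, the function $\sqrt{\Phi_\lambda}$ is $(2\lambda)^{-1/2}$-Lipschitz.
The following lemma is the source of the exponent $1/4$.

\begin{lemma}[Four-point inequality]\label{lem:four}
There is $c_0\in(0,1)$ such that, if $h_0$ is small, the following holds for $0<H\le h_0$ and $\lambda\le c_0H^{-1/2}$.
If $\Phi_\lambda(x)\le4H$, the ball of radius $2H^{1/4}$ about $\hat x$ contains $x$ and lies in $B$, and
\begin{equation}\label{eq:four}
\ip{\nabla F(x)}{x-\hat x}\ge F(x)-\Phi_\lambda(x)\ge0.
\end{equation}
\end{lemma}
\begin{proof}
Since $F(\hat x)\le4h_0$, the point $\hat x$ is close to $Z$, and the ball lies in $B$.
Put $r=|x-\hat x|$; we may assume $r>0$.
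We have $r^2\le8\lambda H\le8c_0\sqrt H$.
Thus $J=H^{1/4}/r\ge2$ when $c_0\le1/32$.

Let $\phi(t)=F(\hat x+t(x-\hat x))$.
Differentiating its cubic interpolant at the nodes $1-J,0,1,1+J$ gives
\[
\phi'(1)=\phi(1)-\frac{J^2}{J^2-1}\phi(0)+\frac{\phi(1-J)}{2J(J-1)}+\frac{\phi(1+J)}{2J(J+1)}-\frac{J^2}{24}\phi^{(4)}(t_*)
\]
for some $t_*\in[1-J,1+J]$.
The two outer values of $\phi$ are nonnegative, and $|\phi^{(4)}|\le Kr^4$. Hence
\[
\phi'(1)\ge F(x)-F(\hat x)-\frac{4H}{J^2-1}-KJ^2r^4\ge F(x)-F(\hat x)-K\sqrt H\,r^2.
\]
For small $c_0$ we have $K\sqrt H\le1/(2\lambda)$, which proves \eqref{eq:four}.
\end{proof}

All further randomness in the upper bound is confined to one event.
Write $\xi_{k+1}=\xi(X_k,\zeta_{k+1})$ and $\sigma=\inf\{k:X_k\notin B\}$.

\begin{lemma}[The good event]\label{lem:noise}
Fix $b,A\ge1$ and put $\eps=L^{-b}$. There is $K$ with the following property for small $a$.
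Let $aL^K\le H\le1$, $a\le\lambda\le1/H$ and $1\le n\le a^{-3}$.
Let $\mathcal G$ consist of at most $a^{-A}$ Borel vector fields bounded by $A$ on $B$.
From any starting point, outside an event of probability at most
\begin{equation}\label{eq:failure}
L^Kn\bigl(a/\sqrt{\lambda H}\bigr)^p,
\end{equation}
we have, for all $g\in\mathcal G$ and $0\le i<j\le n\wedge\sigma$, with $\tau=a(j-i)$,
\begin{align}
\sum_{k=i}^{j-1}|X_{k+1}-X_k|^2&\le\eps H(\tau+\lambda),\label{eq:qv}\\
\Bigl|a\sum_{k=i}^{j-1}\ip{g(X_k)}{\xi_{k+1}}\Bigr|&\le\eps\Bigl\{\max_{i\le k<j}|g(X_k)|^2+H(\tau+\lambda)\Bigr\}.\label{eq:mart}
\end{align}
\end{lemma}
\begin{proof}
Put $\eps'=\eps L^{-3}$ and $\delta=\eps'\sqrt{\lambda H}$.
For large $K$ we have $a\le\eps'^2H$.
We may also assume $n(a/\delta)^p\le1$, since otherwise \eqref{eq:failure} exceeds one.

Let $\eta_{k+1}=a\xi_{k+1}\one\{a|\xi_{k+1}|\le\delta,\ k<\sigma\}$.
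Outside probability $Kn(a/\delta)^p$, no increment before $n\wedge\sigma$ is truncated.
The conditional second moment of $\eta_{k+1}$ is at most $Ka^2$.
By centering and the tail bound, its conditional mean has norm at most $K\delta(a/\delta)^p$.
These norms sum to at most $K\delta$.

Fix $i,j,g$ and a dyadic number $\Gamma\in[a,2A]$.
Freedman's inequality \cite{Fre} gives, outside probability $Ke^{-L^2}$,
\begin{align*}
\Bigl|\sum_{k=i}^{j-1}\ip{g(X_k)}{\eta_{k+1}}\one\{|g(X_k)|\le\Gamma\}\Bigr|&\le KL^2\Gamma(\sqrt{a\tau}+\delta),\\
\sum_{k=i}^{j-1}|\eta_{k+1}|^2&\le KL^2(a\tau+\delta^2).
\end{align*}
The number of choices is polynomial in $1/a$, so the total exceptional probability is $o(a^p)$.
It is absorbed in \eqref{eq:failure}.

Finally, $\sqrt{a\tau}+\delta\le2\eps'\sqrt{H(\tau+\lambda)}$.
Take the least $\Gamma$ that bounds $|g(X_k)|$ on the interval, and use $a^2\le H\lambda$, to get \eqref{eq:mart}.
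The squared drift increments sum to at most $Ka\tau$, which gives \eqref{eq:qv}.
\end{proof}

The definition of the envelope gives
\[
\lambda\Phi_\lambda(x')\le\lambda\Phi_\lambda(x)+\ip{x-\hat x}{x'-x}+\tfrac12|x'-x|^2.
\]
Let $H,\lambda$ satisfy the conditions of both lemmas, and include $x\mapsto x-\hat x$ in $\mathcal G$.
If $\Phi_\lambda(X_k)\le4H$ for all $k<j$, then $j\le\sigma$ and $|X_k-\hat X_k|^2\le8\lambda H$.
Summing on the good event yields
\begin{equation}\label{eq:env}
\lambda\Phi_\lambda(X_j)+a\sum_{k=i}^{j-1}(F-\Phi_\lambda)(X_k)\le\lambda\Phi_\lambda(X_i)+K\eps H(\tau+\lambda).
\end{equation}
When $j\le\sigma$ is already known, the bound $\Phi_\lambda(X_k)\le4H$ is needed only for $i\le k<j$.

\section{Descent of the envelope and loss tails}\label{app:tail}
Take $M$ from Proposition~\ref{prop:pairs} and set $\eps=M^{-5}\le L^{-5}$.
Throughout this appendix, $aL^K\le H\le h_0$ with $K$ large, so that $a\le\eps H$.

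\begin{lemma}[Halving the envelope]\label{lem:halve}
Let $\lambda=c_0H^{-1/2}$. There is a deterministic $n\le K/(aH)$ such that
\[
\Phi_\lambda(x)\le H\quad\Longrightarrow\quad
\Pp_x\{\Phi_\lambda(X_n)>H/2\}\le L^Ka^{p-1}H^{-1-p/4}.
\]
\end{lemma}
\begin{proof}
Fix $0<\kappa\le1/4$ with $3\kappa K_1\le1/8$.
Let $\mathcal G$ contain the field $x-\hat x$, all fields $\nabla u_{x,x'}$, and the fields $\nabla u_y$ for multiples $y\in[H/4,2H]$ of $\kappa H$.
For $n\le K/(aH)$, the bound \eqref{eq:failure} has the required form.
We work on the good event and write $\Phi_k=\Phi_\lambda(X_k)$.
Steps 1--3 show that
\begin{equation}\label{eq:norise}
\Phi_j<\Phi_i+\kappa H\qquad(0\le i<j\le n).
\end{equation}

Suppose not, and stop at the first index $j$ at which \eqref{eq:norise} fails.
Before that index, the path lies in $B$.
By \eqref{eq:qv}, each step changes $\sqrt{\Phi_k}$ by at most $\sqrt{\eps H}$.
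Up to and including that index we thus have $\Phi_k\le2H$, and each step changes $\Phi_k$ by at most $s=K\sqrt\eps\,H$.

The value $\Phi_k$ lies between $F(\hat X_k)$ and $F(X_k)$, so $F$ attains it on the segment joining these points.
Choose a nearby \emph{mark} $x_k\in\Omega$ with
\begin{equation}\label{eq:marks}
|x_k-X_k|\le K\sqrt{\lambda H},\qquad |F(x_k)-\Phi_k|\le Ka.
\end{equation}

\emph{Step 1: selecting two times.}
Call $[i,j]$ a \emph{rise} of height $\Phi_j-\Phi_i$ if $\Phi_i\le\Phi_k\le\Phi_j$ throughout the interval.
The first failure of \eqref{eq:norise} ends a rise of height at least $\kappa H$, which starts at the preceding minimum.

A rise $[i,j]$ of height $b\ge12s$ contains two smaller rises.
One runs from $i$ to the first $k$ with $\Phi_k\ge\Phi_i+b/4$.
The other runs from the last $k$ with $\Phi_k\le\Phi_j-b/4$ to $j$.
Both have heights in $[b/4,b/3]$, so every value on the second exceeds every value on the first by at least $b/3$.

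Repeat this for $r$ generations, where $M<2^r\le2M$.
This is possible because all heights are at least $\kappa H/(4M^2)$, while $s=KHM^{-5/2}$.
Choose one index in each of the $2^r$ final rises.
Two of them, now denoted $i<j$, have marks in the same class.
Put $\beta=\Phi_j-\Phi_i$.
Their smallest common rise in the construction shows that
\begin{equation}\label{eq:selected}
\beta\ge cH/M^2,\qquad |\Phi_k-\Phi_i|\le3\beta\quad(i\le k\le j).
\end{equation}
Put $\tau=a(j-i)$.
By \eqref{eq:env}, $\lambda\beta\le K\eps H(\tau+\lambda)$.
Since $\eps M^2\to0$, this inequality and \eqref{eq:env} give
\begin{equation}\label{eq:long}
\lambda\le K\eps M^2\tau\le\tau,\qquad a\sum_{k=i}^{j-1}\{F(X_k)-\Phi_k\}\le K\eps H\tau.
\end{equation}

\emph{Step 2: bounding the diameter.}
Let $D$ be the diameter of $\{X_i,\ldots,X_j\}$.
Take any $i\le i'<j'\le j$ whose marks lie in one class, and let $u$ be the potential of that pair.
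By \eqref{eq:pair1}, \eqref{eq:marks} and Young's inequality,
\[
u(X_{j'})-u(X_{i'})\ge\tfrac12|x_{j'}-x_{i'}|^2-K\lambda H,\qquad
|\nabla u(X_k)|\le K(D+\sqrt{\lambda H})\quad(i\le k\le j).
\]
Expanding $u$ along the recursion and using \eqref{eq:qv}--\eqref{eq:mart} gives
\begin{equation}\label{eq:basic}
\tfrac12|x_{j'}-x_{i'}|^2+a\sum_{k=i'}^{j'-1}\ip{\nabla u}{\nabla F}(X_k)\le K\lambda H+K\eps(D^2+H\tau).
\end{equation}
By \eqref{eq:pair2} and \eqref{eq:marks},
\begin{equation}\label{eq:drift}
\ip{\nabla u}{\nabla F}(X_k)\ge\Phi_{j'}-\Phi_{i'}-\theta\bigl(|\Phi_{j'}-\Phi_{i'}|+|\Phi_k-\Phi_{i'}|\bigr)-\{F(X_k)-\Phi_k\}-Ka.
\end{equation}
The right side is at least $-KH-\{F(X_k)-\Phi_k\}$.
Thus \eqref{eq:long} and \eqref{eq:basic} give
\[
|x_{j'}-x_{i'}|^2\le K(H\tau+\eps D^2).
\]
Consecutive marks are within $K\sqrt{\lambda H}\le K\sqrt{H\tau}$ of each other.
To travel between two indices, move to the last visit to the current class between them, take one step, and repeat.
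This takes at most $M$ rounds, so $D^2\le KM^2(H\tau+\eps D^2)$.
Hence $D^2\le KM^2H\tau$.

\emph{Step 3: the contradiction.}
Apply \eqref{eq:basic} and \eqref{eq:drift} with $(i',j')=(i,j)$.
Using \eqref{eq:selected}, \eqref{eq:long} and the diameter bound, we obtain
\[
(1-4\theta)\beta\tau\le K\eps M^2H\tau.
\]
Therefore $\beta\le KH/M^3$, which contradicts \eqref{eq:selected} for small $a$.
This proves \eqref{eq:norise}.
In particular, the path stays in $B$ through time $n$.

\emph{Step 4: descent.}
Suppose $\Phi_n>H/2$. By \eqref{eq:norise}, $H/4<\Phi_k<(1+\kappa)H$ for every $k\le n$.
Consider an interval on which $\Phi_k\ge\Phi_i-2\kappa H$ for $i\le k<j$.
Choose a multiple $y$ of $\kappa H$ in $[\Phi_i,\Phi_i+\kappa H)$.
Then $|\Phi_k-y|\le3\kappa H$ on this interval, and Corollary~\ref{cor:level} gives
\[
\ip{\nabla u_y}{\nabla F}(X_k)\ge H/8-K_1\{F(X_k)-\Phi_k\}.
\]
The oscillation of $u_y$ on $B$ is bounded, and $\lambda H\le1$.
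Expanding $u_y$ along the recursion and using \eqref{eq:qv}--\eqref{eq:env} yields $H\tau/8\le K+K\eps H\tau$.
Thus $\tau\le K_2/H$ for a constant $K_2$ that does not depend on $n$.

Every window of $w=\lfloor K_2/(aH)\rfloor+1$ steps therefore contains a value more than $2\kappa H$ below its initial value.
By \eqref{eq:norise}, $\Phi_{i+w}<\Phi_i-\kappa H$.
Taking $n=\lceil1/\kappa\rceil w$ gives $\Phi_n<0$, which is impossible.
Hence $\Phi_n\le H/2$.
\end{proof}

It remains to pass from the envelope to the loss. This step produces the quadratic term of the tail.

\begin{lemma}[Removing the envelope]\label{lem:remove}
Let $\lambda_0=c_0H^{-1/2}$. There are a constant $K_3\ge1$ and a deterministic $n\le KL^2/(a\sqrt H)$ such that
\[
\Phi_{\lambda_0}(x)\le H\quad\Longrightarrow\quad\Pp_x\{X_n\notin\Ncal_{K_3H}\}\le L^Ka^{p-1}H^{-p/2}.
\]
\end{lemma}
\begin{proof}
Put $\lambda_r=2^{-r}\lambda_0$ and $H_r=(1+r/L)H$.
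Stop at the index $r_*\le L$ for which $c_0\le\lambda_{r_*}<2c_0$.
For $r<r_*$, start from $\Phi_{\lambda_r}(X_0)\le H_r$ and run $n_r=\lceil L^2\lambda_r/a\rceil$ steps.
Use the good event for $(H,\lambda_r)$, with the fields $x-\hat x$ of both $\lambda_r$ and $\lambda_{r+1}$.
Then \eqref{eq:env} holds for both parameters.

By induction on time, \eqref{eq:env} gives $\Phi_{\lambda_r}(X_k)\le H_r+K\eps L^2H\le3H$ for $k\le n_r$.
It also gives $a\sum_{k<n_r}(F-\Phi_{\lambda_r})(X_k)\le3\lambda_rH$.
Hence some $k<n_r$ satisfies
\[
\Phi_{\lambda_{r+1}}(X_k)\le F(X_k)\le H_r+K\eps L^2H+3H/L^2.
\]
Applying \eqref{eq:env} in the same way from that time, now with $\lambda_{r+1}$, gives $\Phi_{\lambda_{r+1}}(X_{n_r})\le H_{r+1}$.
This stage fails with probability at most $L^Ka^{p-1}H^{-p/2}\lambda_r^{1-p/2}$.
We concatenate the stages by the Markov property and sum these bounds.

At the end, the iterate $x$ satisfies $F(\hat x)\le2H$ and $|x-\hat x|^2\le8c_0H$.
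Both $x$ and $2\hat x-x$ lie in $B$. By nonnegativity,
\[
F(x)\le F(x)+F(2\hat x-x)\le2F(\hat x)+K|x-\hat x|^2\le K_3H.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
For $x\in\Ncal$, every envelope is at most $h_0$.
Apply Lemma~\ref{lem:halve} successively at $H=h_0,h_0/2,\ldots$.
Halving $H$ increases $\lambda$ and lowers $\Phi_\lambda$, so each conclusion supplies the next hypothesis.
At the first level $H\le h/K_3$, apply Lemma~\ref{lem:remove} instead.
Summing the durations and the failure probabilities gives \eqref{eq:tail}.

Let $\varrho(h)$ denote the right side of \eqref{eq:tail}.
Invariance gives $\pi(\Ncal_h)\ge(1-\varrho(h))\pi(\Ncal)$, which is the stationary tail bound.
Finally,
\[
T_\pi(h)\le h\varrho(h)+\int_h^{h_0}\varrho(y)\,dy.
\]
This gives \eqref{eq:energy} after enlarging $K$.
\end{proof}

\section{Hidden energy in the polynomial model}\label{app:example}
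We prove Theorem~\ref{thm:example}.
Take for $B$ a closed ball about the origin inside $\{V<1\}$.
The form $3z^2-20zw+36w^2$ is positive definite. Therefore
\begin{equation}\label{eq:Q}
Q\asymp z^2(z^2+|S|^{2l}),\qquad |z\,\partial_zQ|+|S||\nabla_SQ|\le KQ.
\end{equation}
Weighted homogeneity gives
\begin{equation}\label{eq:euler}
\ip{\nabla V}{\nabla(Q+G)}=4lQ+mG.
\end{equation}
Since $|\nabla V|^2\ge2V$, the choice of $A$ implies $\ip{\nabla V}{\nabla F}\ge2F$ everywhere.
In particular, the origin is the only critical point.

The gradient of $F$ is Lipschitz and dissipative.
For small $a$, invariant laws therefore exist and have finite second moments.
This is the Foster argument of \cite[Appendix~A]{LW}, which does not use hyperbolicity.
Expectations below refer to an arbitrary selection of invariant laws.

\paragraph{Stationary balances.}
Since $F\ge0$ has a Lipschitz gradient, $|\nabla F|^2\le KF$.
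Stationarity of $V$ gives $\E\ip{\nabla V}{\nabla F}=(2l+3)a/2+O(a\E F)$. Hence
\begin{equation}\label{eq:total}
\E F\le Ka,\qquad \E\ip{\nabla V}{\nabla F}=\tfrac12(2l+3)a+O(a^2).
\end{equation}
More generally, let $f=f_a$ have uniformly bounded Hessians with Lipschitz constants $o(1/a)$. Then
\begin{equation}\label{eq:balance}
a^{-1}\E\ip{\nabla f}{\nabla F}=\tfrac12\E\Delta f+o(1).
\end{equation}
Indeed, with $W=\xi-\nabla F(X)$, the Taylor remainder is at most $Ka^2|W|^2\min\{1,o(1)|W|\}$.
Its mean is $o(a^2)$ because $W-\xi\to0$ in $L^2$.

Take $f=\psi(V)$, where $\psi'\ge0$ is smooth, vanishes near zero, and satisfies $\psi'(V)=1$ outside $\Ncal$.
Since $X\to0$ in probability, \eqref{eq:balance} gives
\begin{equation}\label{eq:outside}
\E[\ip{\nabla V}{\nabla F}\one_{\Ncal^c}]=o(a).
\end{equation}

Put $R=a^{1/m}$, $\delta=R^l$ and $h=a^\eta$, so that $a\ll h\ll\delta^4$ by powers of $a$.
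Define
\[
\mathcal T=\E[Q\one\{Q>h\}\one_\Ncal]\le T_\pi(h).
\]
By \eqref{eq:total}, the variables $Y=S/R$ are tight and $z/R\to0$ in probability.
We work along a subsequence on which the law of $Y$ converges to a probability $\mu$.

\paragraph{No mass at the origin.}
Let $q=(|t|^2-s^2-lz^2)/2$. Then
\[
\Delta q=1,\qquad
\ip{\nabla q}{\nabla Q}=-4lz^2(3z^2-20zs^l+36s^{2l})\le0,\qquad
\ip{\nabla q}{\nabla G}\le mG.
\]
Let $\chi$ be a smooth even cutoff, equal to one on $[-1/2,1/2]$ and supported in $[-1,1]$.
For fixed $r\in(0,1)$, apply \eqref{eq:balance} to $f=q\,\chi(|x|/(rR))$.
We have $|\Delta f|\le K$, and \eqref{eq:Q} gives $|\ip{\nabla f}{\nabla F}|\le KF$, with $K$ independent of $r$. Therefore
\[
\tfrac12\Pp\{|X|\le rR/2\}\le mr^m+K\,\E\bigl[(1+F/a)\one\{rR/2<|X|\le rR\}\bigr]+o(1).
\]
Average over $r=2^{-j}$ for $J<j\le2J$.
The annuli are disjoint, so $\mu(\{0\})\le K2^{-Jm}+K/J$.
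Thus $\mu(\{0\})=0$.

\paragraph{Energy in the lower valley.}
Let $v$ be smooth with compact support in $\R^{l+3}\setminus\{0\}$.
Put $k(S)=36(s^{2l}+|t|^{2l})$.
If $Y\in\operatorname{supp}v$ and $Q\le h$, then $|z|\le K\sqrt h/\delta=o(\delta)$.
Uniformly on that set,
\begin{equation}\label{eq:valley}
z\,\partial_zQ=(2+o(1))Q,\qquad R\nabla_SQ=Q\{\nabla\log k(Y)+o(1)\}.
\end{equation}

Take $v\ge0$ and put $z_0=(ah)^{1/4}/\delta$.
Let $\psi$ be smooth and even, with $\psi(y)=y^2/2$ near zero, $0\le\psi'(y)/y\le1$, and $\psi'$ compactly supported.
Apply \eqref{eq:balance} to $f=z_0^2\psi(z/z_0)v(Y)$, noting that $a\ll z_0\ll R$.

On $\{Y\in\operatorname{supp}v\}$, we have $z/z_0\to0$ in probability by \eqref{eq:Q} and \eqref{eq:total}.
Thus $\E\Delta f\to\int v\,d\mu$.
The $S$-derivatives contribute $O(z_0^2/R^2)F$ to $\ip{\nabla f}{\nabla F}$.
The $z$-derivative is supported in $\Ncal\cap\{Q\le h\}$, where it contributes at most $(2+o(1))vQ$.
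Let $v$ increase to one off the origin and use $\mu(\{0\})=0$. We obtain
\begin{equation}\label{eq:visible}
\E[Q\one\{Q\le h\}\one_\Ncal]\ge a/4-o(a).
\end{equation}

\paragraph{The limit law in the absence of hidden energy.}
Suppose that $\mathcal T=o(a)$ along the subsequence.
For any $v$ as above, of either sign, consider
\[
f_1=\tfrac12z^2v(Y)\chi(z/R),\qquad f_2=R^2v(Y)\chi(z/R).
\]
Their supports lie in $\Ncal$, and $|\ip{\nabla f_i}{\nabla F}|\le K(Q+a)$.
The event $\{Q>h\}$ has vanishing probability, so its contribution to \eqref{eq:balance} is negligible.
By \eqref{eq:valley}, the function $f_1$ gives
\[
a^{-1}\E[v(Y)Q\one\{Q\le h\}]\to\tfrac14\int v\,d\mu.
\]
Use this limit, with $\ip{\nabla v}{\nabla\log k}$ in place of $v$, in the balance for $f_2$. The result is
\[
\int\Bigl\{\tfrac12\Delta v-\bigl\langle\nabla v,\nabla\bigl(G+\tfrac14\log k\bigr)\bigr\rangle\Bigr\}\,d\mu=0.
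\]
By elliptic regularity, $\mu$ has a smooth density on the connected set $\R^{l+3}\setminus\{0\}$.
This density is not identically zero.
By the strong maximum principle, it is positive everywhere on that set.

\paragraph{Flux into the upper valley.}
We continue to assume $\mathcal T=o(a)$.
Let $e$ be the unit vector in the $s$-direction. For a small fixed $\rho>0$, define
\begin{gather*}
O=\{|Y-e|\le\rho/2,\ Q\le h\},\qquad
D'=\{|Y-e|\le\rho,\ |z/\delta-3|\le1/8\},\\
D=\{|Y-e|\le2\rho,\ |z/\delta-3|\le1/2\}.
\end{gather*}
Positivity of the density gives $\pi(O)\ge c$, where $c$ may depend on the subsequence.
On $O$ we have $z=o(\delta)$ and $a|\nabla F|=o(\delta)$.
From any point of $O$, the Student density thus gives probability at least $c(a/\delta)^p$ of entering $D'$ in one step.

On $D$, with $y=z/\delta$,
\[
Q\ge c\delta^4>h,\qquad |\nabla_SF|\le K\delta^4/R,\qquad
\partial_zF=\delta^3\{12y(y-2)(y-3)+O(\rho)\}.
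\]
For small $\rho$, the $z$-drift points toward $3\delta$ with speed at least $c\delta^3$ whenever $1/8\le|y-3|\le1/2$.
We claim that a path started in $D'$ remains in $D$ for
\[
n=\Bigl\lfloor\min\Bigl\{\frac{c_1R^2}{a\delta^4},\ L^{-K}(\delta/a)^p\Bigr\}\Bigr\rfloor
\]
steps with probability at least $1/2$, if $c_1$ is small and $K$ is large.

Before exit from $D$, the total $S$-drift is at most $Kc_1R\le\rho R/2$.
The $S$-noise has total variance $O(na^2)=o(R^2)$.
By Doob's inequality, exit through $S$ has probability $o(1)$.

For $z$, use Lemma~\ref{lem:noise} with $\eps=1/L$, $H=\delta^4$, $\lambda=\delta^{-2}$, and the constant field of length $\delta$ in the $z$-direction.
Outside probability $1/4$, every step is $o(\delta)$, and the $z$-noise over any duration $\tau$ is at most $\eps(2\delta+\delta^3\tau)$.
The path then cannot cross the zone $1/8\le|y-3|\le1/2$ outward.
This proves the claim.

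For the stationary chain, consider the events
\[
\{X_i\in O,\ X_{i+1}\in D',\ X_{i+1},\ldots,X_n\in D\},\qquad0\le i<n.
\]
They are disjoint because $O\cap D=\varnothing$.
Hence $\pi(D)\ge cn(a/\delta)^p$, and
\[
\mathcal T\ge c\delta^4\pi(D)\ge c\min\{a^{p-1}R^2\delta^{-p},\ L^{-K}\delta^4\}\ge c\min\{a^{p-1}R^2\delta^{-p},\ a\}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Suppose that $\mathcal T/\min\{a,a^{p-1}R^2\delta^{-p}\}\to0$ along some sequence of steps and invariant laws.
Then $\mathcal T=o(a)$, and the flux bound gives a contradiction along a subsequence.
So this ratio is bounded below, uniformly over invariant laws, for small $a$.
Together with \eqref{eq:total}, this proves \eqref{eq:lower}.

If $p-2\le(lp-2)/m$, then $\mathcal T\ge ca$.
Since $h/a\to\infty$, the variables $F/a$ are not uniformly integrable.
On $\Ncal$, identity \eqref{eq:euler} reads $mF=\ip{\nabla V}{\nabla F}+(m-4l)Q$.
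By \eqref{eq:total}, \eqref{eq:outside} and \eqref{eq:visible},
\[
m\E F\ge\tfrac12(2l+3)a+(m-4l)\bigl(\tfrac a4+\mathcal T\bigr)-o(a)
=\bigl(\tfrac m4+\tfrac32\bigr)a+(m-4l)\mathcal T-o(a).
\]
Every sequence has a subsequence along which this holds.
The strict inequality in \eqref{eq:mismatch} follows.

For $\rho_a$, the region $\{V>1\}$ is exponentially negligible.
Elsewhere, substitute $S=RY$ and $z=\sqrt a\,w/\delta$.
Then $F/a\to k(Y)w^2+|Y|^m$ pointwise, and $F/a\ge c(|Y|^{2l}w^2+|Y|^m)$.
Dominated convergence applies because $|Y|^{-l}$ is locally integrable on $\R^{l+3}$.
Under the limit law, $k(Y)w^2$ has mean $1/4$.
The radius $|Y|$ has density proportional to $r^2e^{-2r^m}$, so $|Y|^m$ has mean $3/(2m)$.
This proves the equality in \eqref{eq:mismatch}.
\end{proof}

\section{The critical index and sharp exponents}\label{app:critical}
\begin{proof}[Proof of Theorem~\ref{thm:critical}]
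If $p\ge8/3$, both $1+p/4$ and $p/2$ are at most $p-1$.
For $aL^K\le h\le h_0$, Theorem~\ref{thm:tail} gives
\[
\pi(F>h\mid\Ncal)\le2L^K(a/h)^{p-1},\qquad T_\pi(h)\le2L^Ka\,(a/h)^{p-2}.
\]
Taking $h=aL^{K'}$ with $K'$ large makes the second bound $o(a)$.
Integrating the first against $qh^{q-1}\,dh$ gives the moment bound.
Since $T_\pi$ is nonincreasing, \eqref{eq:hide} fails for every $\eta<1$.

If $2<p<8/3$, then $p-2<p/4$.
With $m=4l+2$ and $l$ large, we have $p-2\le(lp-2)/m$.
Theorem~\ref{thm:example} gives the two stated bounds for any $\eta\in(4l/m,1)$.
For $q>1$,
\[
\E_\pi[F^q\mid\Ncal]\ge a^{\eta(q-1)}T_\pi(a^\eta)\ge ca^{1+\eta(q-1)},
\]
and this exponent is smaller than $q$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exponent}]
The upper bound is \eqref{eq:energy}.
For $p\le4$, choose $l,m\to\infty$ with $4l/m$ tending to $\eta$ from below.
Then $p-1-(lp-2)/m\to\gamma(p,\eta)$, and \eqref{eq:lower} gives the lower bound.

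For $p>4$, take $F(x)=x^2/2$ on $\R$ with standardized $t_p$ noise.
The stationary variable is $X=\sum_{k\ge0}W_k$, where $W_k=a(1-a)^k\xi_k$.
Put $r=\sqrt{2a^\eta}$.
For each $k\le1/a$, we have $\Pp\{2r\le W_k\le3r\}\ge c(a/r)^p$.
The other terms are independent of $W_k$ and have total variance $O(a)=o(r^2)$.
With probability tending to one, their sum and each of them are smaller than $r$ in absolute value.
The resulting events are disjoint for different $k$, and each implies $r<X<4r$. Therefore
\[
T_\pi(a^\eta)\ge cr^2a^{-1}(a/r)^p\ge ca^{p-1-\eta(p/2-1)}.\qedhere
\]
\end{proof}

\end{document}
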